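# Prediction intervals in non-parametric regression: a sharp threshold for the value of knowing the noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prediction intervals in non-parametric regression are usually built without knowledge of the noise distribution. In this paper, the cost of this ignorance is determined by comparison with the best estimator that is told the noise distribution. The regression function lies in a known Hölder ball of smoothness $p$ in dimension $d$, the inputs have an unknown bounded density, and the noise is iid with mean zero and a bounded $q$-th moment, $2\le q\le\infty$. Accuracy is measured at random test inputs, up to an additive constant. If $p(2p+d+2\max\{\min(p,1),d/q\})<d^2$, one estimator matches the informed estimator at every such noise distribution, up to constants in the error, the sample size and the confidence level. If the reverse strict inequality holds, there are noise distributions, depending on the sample size, for which the informed estimator nearly attains the noiseless rate $n^{-p/d}$, while no uninformed estimator improves on the exponent in Stone's rate $n^{-p/(2p+d)}$. For noise of bounded variance, the threshold is $p/d=(\sqrt3-1)/2$. A polynomial gap is also proved for uniform inputs and bounded noise, when $p\le1$ and $d/\sqrt5<p<d$. Finally, the results are applied to conditional anomaly detection.

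## 1 Introduction

A prediction interval should follow the regression function, so that its false alarm rate is the same at different inputs. How well this can be done depends on the noise. Jumps, atoms and other fine features of the noise distribution can permit far greater accuracy than Gaussian noise does. This raises two questions: (i) Can a procedure that is not told the noise distribution do as well as one that is? (ii) If not, how much is lost?

### 1.1 Previous work

We review work on prediction intervals and on adaptation to the noise, and then describe our contribution.

**1.1.1 Prediction intervals.** Kumar and Srivastava [10] build intervals from pooled residuals and bootstrap refits, for iid noise of finite variance and otherwise unspecified distribution. They express accuracy through the rate of the regression fit, and take Stone's exponent $p/(2p+d)$ [16] as its ceiling. That ceiling is a worst case over the noise. Our starting point is to ask what replaces it when each noise distribution is considered separately. Conformal methods give finite sample marginal coverage [12], and localized versions control conditional coverage at Stone's rate up to logarithms [5].

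**1.1.2 Adaptation to the noise.** The classical theory of adaptive estimation [15, 2] concerns regular noise densities. So do its extensions to kernel and local polynomial regression [13, 20], where the gain is a constant factor. Faster rates are attained adaptively for one-sided errors in [9]. Aggregation [18] and $\rho$-estimation [1] estimate the regression function and the noise jointly, at a price set by the complexity of a chosen family of noise densities.

The closest work asks our question for a location parameter or a linear model [8, 4, 17, 3]. In particular, Compton and Valiant [4] nearly attain the two-point testing rate for mixtures of symmetric log-concave laws with a common center, and show that this is impossible for symmetric unimodal laws. To our knowledge, no earlier result treats non-parametric regression for all noise distributions in a moment class, with the actual known-noise minimax risk as the benchmark.

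### 1.2 Contribution

In this paper, both questions are answered for inputs with an unknown bounded density, except on the boundary between two regimes. Below a threshold on the smoothness, ignorance costs only constants (Theorem 4.1). Above it, ignorance can cost the whole difference between the noiseless exponent and Stone's exponent (Theorem 5.1). The second result uses inputs whose support has gaps. Theorem 5.2 shows that in dimensions one and two a polynomial loss can occur without gaps.

The positive result needs no formula for the known-noise rate. It rests on two observations. First, a small random smooth function can imitate independent noise at the sample points, so the noise distribution matters only at a finite resolution. Second, adding random functions to the responses and thinning the inputs are commuting operations. This turns a confusion between two noise distributions into a hard problem for a single, known one.

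Our selection step follows the testing and minimum distance ideas of Le Cam [11] and Yatracos [19]. Hiding informative features of the noise at random positions is an idea from [4]. Close pairs of inputs are a familiar tool in variance estimation [14].

Section 2 states the problem, and Section 3 reduces it to local experiments. The procedure is constructed in Section 4, and the lower bounds are proved in Section 5. Section 6 treats anomaly detection, and Section 7 concludes. General lemmas are in Appendix A.

## 2 Preliminaries

We observe $n$ iid pairs from the model
$$Y=\psi(X)+\epsilon,\qquad X\sim\mu,\quad \epsilon\sim F,\tag{2.1}$$
with $\epsilon$ independent of $X$. Fix $p,C>0$, $D>1$ and $q\in[2,\infty]$.

Let $\mathcal P$ be the set of pairs $(\mu,\psi)$ such that $\mu$ has a density at most $D$ on $[0,1]^d$ and $\|\psi\|_p\le C$. Here $\|\cdot\|_p$ is the Hölder norm on $\mathbb R^d$. It is the largest supremum of a derivative of order at most $\ell_0=\lceil p\rceil-1$, plus the largest $(p-\ell_0)$-Hölder constant of a derivative of order $\ell_0$.

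Let $\mathcal N_q$ be the set of all mean-zero laws with $\mathbb E|\epsilon|^q\le1$. For $q=\infty$, this means $|\epsilon|\le1$.

### 2.1 Notation

Put $p_1=\min(p,1)$ and
$$\Gamma=\frac{p\,\big(2p+d+2\max\{p_1,d/q\}\big)}{d^2}.$$
The letter $A$ denotes constants that do not depend on $n,F,\mu,\psi$, and $o(1)$ terms are uniform in $F,\mu,\psi$. Total variation distance is written TV. Fix a smooth function $\chi$ that equals 1 on $[0,1]^d$ and is supported in $[-1,2]^d$.

A *Poisson sample of size $t$* has a Poisson($t$) number of observations. Except with probability $o(1)$, the data supply four independent Poisson samples of size $n/5$, and a Poisson sample of size $2n$ supplies $n$ observations.

We use two standard consequences of the minimax theorem for dominated families [11].

* **(L1)** With finitely many actions and a bounded loss, which may depend on the observation, some randomized rule attains the minimax risk. This risk is the supremum of the Bayes risks of finitely supported priors.
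* **(L2)** If the convex hulls of two families are at TV distance at least $\eta$, there is a function $\phi$ with values in $[0,1]$ such that $P\phi-P'\phi\ge\eta$ for all $P$ in the first family and $P'$ in the second.

### 2.2 Problem statement

A prediction limit $f$ has conditional level $F(f(x)-\psi(x))$ at the input $x$. We therefore want $f-\psi$ to be nearly constant. The constant is set afterwards from residuals (Section 6). For independent test inputs $X_0,X_0'\sim\mu$, define the error
$$e(f)=\big|(f-\psi)(X_0)-(f-\psi)(X_0')\big|.$$
The accuracy of an *oracle*, which knows $F$ but not $(\mu,\psi)$, is
$$R_n(F,\beta)=\inf\Big\{\delta:\ \text{some estimator }\hat f_F\text{ has }\sup_{\mathcal P}\Pr\{e(\hat f_F)>\delta\}\le\beta\Big\}.$$
All estimators may be randomized and may depend on $p,d,q,C,D$. Our goal is to decide when one estimator can match $R_n(F,\beta)$ for every $F\in\mathcal N_q$.

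## 3 Regression models

In this section, we divide the inputs into blocks and count the noise distributions that one block can tell apart.

### 3.1 Blocks

Let $h\asymp n^{-1/(2p+d)}\log n$ be a power of two. Divide $[0,1]^d$ into $N=h^{-d}$ cubes of side $h$, called *blocks*, and rescale each to $[0,1]^d$. In block $b$, the inputs of a Poisson sample of size $n/5$ have intensity $k\,m_b(u)$. Here $k=Dnh^d/5$, and $m_b\in[0,1]$ is the density of $\mu$ divided by $D$. Note that
$$kh^{2p}\to\infty,\qquad h^pk^{-p/d}\asymp n^{-p/d},\qquad n^{p/d}k^{\max\{p_1/d,\,1/q\}}=N^{\Gamma+o(1)}.\tag{3.1}$$

**3.1.1 Optimal rates.** By Lemma A.1, polynomial fits on the blocks have error $O(h^p)$ in probability, for every $F$. Thus Stone's rate is always available, up to logarithms. In the other direction, for every small enough $c>0$ and all large $n$,
$$R_{\lfloor cn\rfloor}(F,c)\ge n^{-p/d}\quad\text{for all }F.\tag{3.2}$$
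To see this, take $\mu$ uniform. On cubes of volume $\asymp1/n$, place independently signed bumps that have height $2n^{-p/d}$ on half of each cube. With probability at least $1/4$, the point $X_0$ lies on such a plateau and its cube contains no other input. The error then exceeds $n^{-p/d}$ with probability at least $1/2$.

### 3.2 Random perturbation

A *local parameter* is a pair $\theta=(m,g)$, where $m:\mathbb R^d\to[0,1]$ is measurable and vanishes outside $[0,1]^d$, and $g$ is a function on $\mathbb R^d$. Let $\Theta(B)$ be the set of local parameters with $\|g\|_p\le Bh^p$.

Given a random field $\xi$, let $Q_F(\theta)$ be the joint law of two independent objects:

* Poisson inputs $u$ of intensity $km$, with responses $g(u)+\xi(u)+\epsilon$;
* a Poisson process of intensity $m$ without responses, called the *probe*.

**Lemma 3.1.** *Fix $\nu>0$. For large $n$, there are a centered Gaussian field $\xi$ and a partition of $\mathcal N_q$ into $M$ classes, with $\log M\le N^{\Gamma+\nu}$, such that:*

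*(a) with probability $1-o(1)$, $\|\xi\|_p\le h^p$ and $\sup|\xi|\le n^{-p/d}/4$;*

*(b) one measure dominates all the laws $Q_F(\theta)$;*

*(c) $\sup_\theta\mathrm{TV}(Q_F(\theta),Q_{F'}(\theta))=o(1)$ for $F,F'$ in the same class.*

*Proof.* Let $J$ be the least integer with $2^{Jq}\ge k\log k$, and let $J=0$ if $q=\infty$. Define the shells $S_0=[-1,1]$ and $S_j=\{2^{j-1}<|y|\le2^j\}$ for $1\le j\le J$. Then $F(S_j)\le\pi_j$, where $\pi_0=1$ and $\pi_j=2^{-(j-1)q}\ge1/(k\log k)$. The mass outside the shells is at most $1/(k\log k)$.

Fix a small $\nu'>0$. For each $j$, take an independent field $\xi_j$ from Lemma A.2 with exposure probability $v_j=1/(k\pi_j\log^2k)$. Put
$$\xi(u)=h^p\sum_{j=0}^J\xi_j(u)+\frac{n^{-p/d}}{\log n}\,\chi(u)\sum_{\alpha\in\mathbb N^d}G_\alpha\frac{u^\alpha}{\alpha!},$$
with further independent standard normal variables $G_\alpha$. Part (a) follows from Lemma A.2 and (3.1), since $J=O(\log k)$. The last term has a nonsingular covariance matrix at any distinct points of the cube, which gives (b).

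Let $\sigma_j=h^pk^{-p/d-\nu'}v_j^{p_1/d}$. We choose the classes so that two laws in one class satisfy two conditions for each $j$. Their masses on $S_j$ differ by at most $k^{-2}$. Their conditional laws on $S_j$, convolved with $N(0,\sigma_j^2)$, are within $k^{-2}$ in TV.

The classes are counted by the usual entropy bound for normal mixtures (compare [7]). The convolved law has negligible mass outside $[-2^{j+1},2^{j+1}]$. On a circle of that length, its Fourier coefficients of index above $(2^j/\sigma_j)\log k$ contribute less than any power of $1/k$. It suffices to round the others to a grid of mesh $k^{-A}$. Since $2^j\le2\pi_j^{-1/q}$,
$$\log M\le A\log^2k\sum_j\frac{2^j}{\sigma_j}\le n^{p/d}k^{2\nu'}\max_j\pi_j^{-1/q}(k\pi_j)^{p_1/d}\le n^{p/d}k^{\max\{p_1/d,1/q\}+3\nu'}.$$
By (3.1), this is at most $N^{\Gamma+\nu}$ for small $\nu'$.

For (c), couple the inputs and the shell labels under $F$ and $F'$. With probability $1-o(1)$, all noise values lie in the shells and all labels agree. Now replace the conditional laws one shell at a time. The expected number of inputs that have label $j$ and are exposed for $\xi_j$ is at most $k\pi_jv_j=\log^{-2}k$. When there are none, Lemma A.2 gives each response with label $j$ its own independent $N(0,\sigma_j^2)$ summand. Each replacement therefore costs at most $\log^{-2}k+k^{-1}$ in TV. The sum over the shells is $o(1)$. ∎

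## 4 Prediction intervals

In this section, we assume $\Gamma<1$ and construct the curve on which the intervals are built. Choose $\nu$ in Lemma 3.1 so that $\log M=o(N)$.

Given $\beta\in(0,1)$, put $\kappa=\beta/(4D)$ and $\eta=2^{-d}\kappa^2/20$. Let $B$ be the constant of Lemma A.1 for this $\kappa$.

### 4.1 Local rules

A *rule* maps the inputs and responses of one block to a function $a$ on $[0,1]^d$. It may be randomized, and it does not use the probe. Its loss is
$$L_\delta(\theta,a)=\int m(u)\,1\{|a(u)-g(u)|>\delta\}\,du.$$

**Lemma 4.1.** *There is $c>0$ such that the following holds for large $n$. For every $F\in\mathcal N_q$ and $\delta=2R_{\lfloor cn\rfloor}(F,c)$, some rule with countably many possible outputs has $\mathbb E L_\delta(\theta,a)\le\eta^2$ under $Q_F(\theta)$, for all $\theta\in\Theta(2B+1)$.*

*Proof.* Write $R=\delta/2$, and take $c$ small enough for (3.2). Fix a finitely supported prior on $\Theta(2B+1)$. We embed many independent copies of this local problem in model (2.1).

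Let $H=A_1h$ for a large constant $A_1$. In the part of the unit cube where $x_1<1-1/D$, place cubes of side $H$ at spacing $4H$, with their threefold enlargements inside this part. Their total volume is at least a constant $c_1>0$.

For each cube $b$, with corner $x_b$, draw $(m_b,g_b)$ from the prior and an independent copy $\xi_b$ of $\xi$. Replace $\xi_b$ by zero if it violates Lemma 3.1(a). Put
$$\psi(x)=\sum_b\big[\chi\cdot(g_b+\xi_b)\big]\big((x-x_b)/H\big).$$
The summands have separated supports, so $\|\psi\|_p\le C$ for large $A_1$.

Let $\bar m$ equal the rescaled $m_b$ on cube $b$, equal 1 on the slab $\{x_1\ge1-1/D\}$ of the unit cube, and vanish elsewhere. Then $1/D\le\int\bar m\le1$, so $\mu=\bar m/\int\bar m$ has density at most $D$.

Generate data with input intensity $kH^{-d}\bar m$. For small $c$, they contain $\lfloor cn\rfloor$ iid observations from (2.1) with probability $1-o(1)$. Apply to these an oracle $\hat f$ with $\Pr\{e(\hat f)>3R/2\}\le c$. Draw $X'$ uniformly from the slab, where $\psi=0$, and let $a_b$ be the rescaled restriction of $\hat f-\hat f(X')$ to cube $b$. Considering only the event that $X_0$ lies in a cube and $X_0'$ in the slab gives
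$$\operatorname{avg}_b\ \mathbb E\,L_{3R/2}\big((m_b,g_b+\xi_b),a_b\big)\le Dc/c_1+o(1).$$

Some single $b$ satisfies the same bound. All data outside that cube can be simulated from $F$ and the prior, so $a_b$ is a rule for one block. The truncation of $\xi_b$ changes the law of that block by $o(1)$, and $|\xi_b|\le R/4$ by (3.2). Clip $a_b$ at $\pm(2B+1)h^p$ and round it to a grid of mesh $R/2$. For small $c$, the resulting rule has Bayes risk at most $\eta^2/2$ for the loss $L_\delta$.

Now apply (L1), treating a uniform point $u$ as part of the observation and $a(u)$ as the action. This gives a rule of maximal risk at most $\eta^2/2$. Finally, replace its output by the first member of a fixed countable dense list of grid-valued step functions that differs from it on a set of measure at most $\eta^2/2$. ∎

From now on, write $R(F)=R_{\lfloor cn\rfloor}(F,c)$. In each class $i\le M$, choose $F_i$ such that $R(F_i)$ is at most twice the infimum of $R$ over the class. Put $\delta_i=2R(F_i)$. Call the rule that Lemma 4.1 gives for $F_i$ *rule $i$*.

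### 4.2 Comparison of candidates

Suppose that each class $i$ has proposed functions $a_{ib}$, one for each block $b$. For a vector $\theta=(m_b,g_b)_b\in\Theta(B)^N$, let $\bar Q_i(\theta)$ be the law of a uniformly chosen index $b$ together with an observation from $Q_{F_i}(\theta_b)$. Define
$$\mathcal H_i=\big\{\theta\in\Theta(B)^N:\ \operatorname{avg}_bL_{\delta_i}(\theta_b,a_{ib})\le\eta\big\}.$$
When $\delta_j\le\delta_i$, also define
$$\mathcal H_{ij}=\Big\{\theta\in\mathcal H_i:\ \operatorname{avg}_b\int m_b\,1\{|a_{ib}-a_{jb}-t|>8\delta_i\}\ge\kappa\ \text{ for every }t\in\mathbb R\Big\}.$$
Thus $\mathcal H_{ij}$ says that candidate $i$ is accurate and that candidate $j$ is not a translate of it.

**Lemma 4.2.** *For large $n$ and any proposed functions, the convex hulls of $\bar Q_i(\mathcal H_{ij})$ and $\bar Q_j(\mathcal H_j)$ are at TV distance at least $\eta^2$.*

*Proof.* Suppose instead that priors $\Pi$ on $\mathcal H_{ij}$ and $\Pi'$ on $\mathcal H_j$ give mixtures within $\eta^2$.

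Let $\mathcal X_i$ consist of a Poisson process on $\mathbb R^d$ of intensity $k$, with responses drawn from $F_i$, and an independent probe of intensity 1. Its law is translation invariant. Let $\mathcal K_b$ be the following random operation: draw $\theta\sim\Pi$, keep each point $u$ of both processes with probability $m_b(u)$, and add $g_b$ and a fresh copy of $\xi$ to the responses. Define $\mathcal K_b'$ in the same way from $\Pi'$. Our supposition reads
$$\operatorname{avg}_b\mathrm{TV}(\mathcal K_b\mathcal X_i,\ \mathcal K_b'\mathcal X_j)\le\eta^2.\tag{4.1}$$

A superscript $z$ means that all functions in the operation are evaluated at $u+z$. All these operations commute. Draw blocks $b,\tilde b$ and a shift $z\in[-1,1]^d$, independently and uniformly. Consider the following laws, each taken jointly with $(b,\tilde b,z)$:
$$P_0=\mathcal K_b'\mathcal K_{\tilde b}'^{\,z}\mathcal X_j,\quad P_1=\mathcal K_b\mathcal K_{\tilde b}'^{\,z}\mathcal X_i,\quad P_2=\mathcal K_b'\mathcal K_{\tilde b}^{z}\mathcal X_i,\quad P_3=\mathcal K_b\mathcal K_{\tilde b}^{z}\mathcal X_i.$$
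By (4.1) and data processing, $P_1$ and $P_2$ are each within $\eta^2$ of $P_0$. So they are within $2\eta^2$ of each other, and both have the noise $F_i$. The probe does not involve the noise, so its laws under $P_1$ and $P_3$ are within $\eta^2$.

Apply rule $i$, with output $\hat a$. Put
$$f_1(u)=a_{ib}(u)+a_{j\tilde b}(u+z),\qquad f_2(u)=a_{jb}(u)+a_{i\tilde b}(u+z).$$
For $l=1,2$, let $Z_l$ count the probe points with $|\hat a-f_l|>4\delta_i$. Let $Z_0$ count those with $|f_1-f_2|>8\delta_i$, so that $Z_0\le Z_1+Z_2$.

Under $P_1$, condition on $(b,\tilde b,z)$, on the parameters $\theta,\theta'$ drawn by the two operations, and on the shifted copy $\tilde\xi$ of the field. The observation then has law $Q_{F_i}$ at the local parameter
$$\big(m_b\,m'_{\tilde b}(\cdot+z),\ \ g_b+(g'_{\tilde b}+\tilde\xi)(\cdot+z)\big).$$
With probability $1-o(1)$, this parameter lies in $\Theta(2B+1)$ and $|\tilde\xi|\le\delta_i$. Lemma 4.1 and the definitions of $\mathcal H_i$ and $\mathcal H_j$ give $\mathbb E_1Z_1\le\eta^2+2\eta+o(1)\le3\eta$. In the same way, $\mathbb E_2Z_2\le3\eta$.

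The size of the probe has second moment at most 2. By coupling and the Cauchy–Schwarz inequality, a change of law by $\varepsilon$ in TV therefore changes an expected count by at most $\sqrt{2\varepsilon}$. Hence $\mathbb E_1Z_2\le5\eta$, $\mathbb E_1Z_0\le8\eta$ and $\mathbb E_3Z_0\le10\eta$.

On the other hand, put $\Delta_b=a_{ib}-a_{jb}$, and let $\theta,\tilde\theta$ be independent draws from $\Pi$. Then
$$\mathbb E_3Z_0=2^{-d}\,\mathbb E\operatorname{avg}_{b,\tilde b}\iint m_b(u)\tilde m_{\tilde b}(v)\,1\{|\Delta_b(u)-\Delta_{\tilde b}(v)|>8\delta_i\}\,du\,dv\ \ge\ 2^{-d}\kappa^2.$$
Here we used the definition of $\mathcal H_{ij}$ with $t=\Delta_{\tilde b}(v)$, and its consequence $\operatorname{avg}_{\tilde b}\int\tilde m_{\tilde b}\ge\kappa$. Since $2^{-d}\kappa^2=20\eta$, this is a contradiction. ∎

By (L2), there are functions $\phi_{ij}$ with values in $[0,1]$ such that
$$\bar Q_i(\theta)\phi_{ij}-\bar Q_j(\theta')\phi_{ij}\ge\eta^2\qquad(\theta\in\mathcal H_{ij},\ \theta'\in\mathcal H_j).\tag{4.2}$$
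The rules have countably many outputs, so these functions can be fixed in advance for every possible set of proposals.

### 4.3 The procedure

**Algorithm 1** Regression with unknown noise

1. Draw four independent Poisson samples of size $n/5$.
2. With sample 1, fit a polynomial $\hat P_b$ in each active block, as in Lemma A.1. Subtract it from all later responses in that block. In inactive blocks, set $\hat P_b=0$ and discard all later data.
3. Add an independent copy of $\xi$ to the responses in each block of samples 2 and 3.
4. For all $i$ and $b$, apply rule $i$ to block $b$ of sample 2 to obtain $a_{ib}$.
5. Form the probes by keeping each input of sample 4 with probability $1/k$. From sample 3 and the probes, compute the average $\bar\phi$ over blocks of each function $\phi$ in (4.2).
6. Say that class $j$ *survives* if some $\theta\in\mathcal H_j$ has $|\bar Q_j(\theta)\phi-\bar\phi|<\eta^2/2$ for all these functions. Choose a survivor $j$ with the smallest $\delta_j$, or $j=1$ if there is none.
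7. Return the function $\hat\psi$ that equals $\hat P_b+a_{jb}$ on block $b$.

**Theorem 4.1.** *Let $\Gamma<1$ and $\beta\in(0,1)$. There are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$, all $F\in\mathcal N_q$ and all $(\mu,\psi)\in\mathcal P$. With probability at least $1-\beta$, there is $t\in\mathbb R$ with*
$$\mu\big\{x:\ |\hat\psi(x)-\psi(x)-t|>36\,R_{\lfloor cn\rfloor}(F,c)\big\}\le\beta.$$
*In particular, $\Pr\{e(\hat\psi)>72\,R_{\lfloor cn\rfloor}(F,c)\}\le3\beta$.*

*Proof.* Let $i$ be the class of $F$, so that $\delta_i\le4R(F)$. By Lemma A.1, (3.1) and Markov's inequality, with probability $1-o(1)$ the conclusions of that lemma hold in all but a fraction $o(1)$ of the blocks. Condition on such a sample 1.

In each active block where they hold, let $\theta_b^\circ=(m_b,g_b)\in\Theta(B)$, where $g_b$ extends the rescaled $\psi-\hat P_b$. In all other blocks, let $\theta_b^\circ=(0,0)$. These other blocks have total $\mu$-measure at most $D\kappa+o(1)$.

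By Lemmas 3.1(c) and 4.1, $\mathbb E\operatorname{avg}_bL_{\delta_i}(\theta^\circ_b,a_{ib})\le\eta^2+o(1)$. Hence $\theta^\circ\in\mathcal H_i$ with probability at least $1-2\eta$.

Condition also on the proposals. Each $\bar\phi$ is an average of $N$ independent variables in $[0,1]$, and its mean is $\bar Q_i(\theta^\circ)\phi+o(1)$. There are at most $M^2=e^{o(N)}$ functions. By Hoeffding's inequality, with probability $1-o(1)$ all of them satisfy $|\bar\phi-\bar Q_i(\theta^\circ)\phi|<\eta^2/2$.

On these events class $i$ survives, so the chosen class has $\delta_j\le\delta_i$. Some $\theta'\in\mathcal H_j$ then has $|\bar Q_i(\theta^\circ)\phi_{ij}-\bar Q_j(\theta')\phi_{ij}|<\eta^2$. By (4.2), $\theta^\circ\notin\mathcal H_{ij}$.

Since $\theta^\circ\in\mathcal H_i$, it follows that $\hat\psi-\psi$ is within $9\delta_i\le36R(F)$ of a constant, outside a set of $\mu$-measure at most $D(2\kappa+\eta)+o(1)\le\beta$. The total probability of failure is at most $2\eta+o(1)\le\beta$. ∎

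## 5 Lower bounds

### 5.1 Above the threshold

The noise in this section has two components. A lattice component reveals $\psi$ modulo a small period. A second component, with atoms at secret positions, lets the oracle find the missing multiple of the period.

**Theorem 5.1.** *Let $\Gamma>1$ and $\nu>0$. There are families $\mathcal F_n\subset\mathcal N_q$ such that:*

*(a) for each $\beta\in(0,1)$ and large $n$, every $F\in\mathcal F_n$ has $R_n(F,\beta)\le A(\log n/n)^{p/d}$, where $A$ may depend on $\beta$;*

*(b) every estimator $\hat f$ that is not told $F$ has*
$$\sup_{F\in\mathcal F_n}\ \sup_{\mathcal P}\ \Pr\{e(\hat f)>n^{-p/(2p+d)-\nu}\}\ge\tfrac12-o(1).$$

*Proof.* We may take $\nu$ small. Write $x\approx y$ if $|\log(x/y)|\le A\nu\log n$, with $A$ depending only on $p,d,q$.

*Scales.* Choose powers of two with
$$\Lambda\asymp n^{-p/(2p+d)-\nu},\qquad h_1\asymp hn^{-2\nu/p_1},\qquad h_2\asymp(\log n/n)^{1/d},$$
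and $\Lambda\ge4n^{-p/(2p+d)-\nu}$. If $p_1\ge d/q$, put $\pi=1/2$ and $T=1$. Otherwise, put $\pi=n^\nu/(nh_1^d)$, and let $T\asymp\pi^{-1/q}$ be a power of two with $\pi T^q\le1/2$. Choose powers of two $h_3$ and $s$, and define $\varrho$, by
$$n^2\pi h_1^dh_3^d\asymp n^{\nu/2},\qquad\varrho=h_2^p(h_3/h_2)^{p_1}\log n,\qquad s\asymp n^{3\nu}\varrho.$$
Then $nh_3^d\to0$, $\Lambda/s\to\infty$ and $s\approx n^{-p/d}(\pi k)^{-p_1/d}$. In both cases, (3.1) gives
$$T/s\approx N^\Gamma.\tag{5.1}$$

*The noise.* For an integer $L$, let $w_L$ be the law on $\{-L,\dots,L\}$ with weights proportional to $(1-|j|/L)^2$. Its weights are at most $A/L$. Its squared Hellinger distance to its translate by an integer $j$ is at most $A(j/L)^2$.

Let $\mathsf b$ be the density of a sum of $\ell$ independent uniform variables on $[0,1]$, where $\ell>2/\nu$. For $\varphi\in[0,1)$, let $\mathsf B_\varphi$ put mass $\mathsf b(\varphi+j)$ at $\varphi+j$, for $j\in\mathbb Z$. The Fourier transform of $\mathsf b$ vanishes to order $\ell$ at all nonzero integer frequencies. By Poisson summation, $\mathsf B_\varphi$ is a probability law with the same moments as $\mathsf b$ up to order $\ell-1$. Its average over a uniform $\varphi$ has density $\mathsf b$.

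A *key* is a sequence $(\varphi_J)$ in $[0,1)$. Given the key, the noise is drawn as follows.

* With probability $1-\pi$, it is a *lattice value* $\Lambda J$, with $J\sim w_{1/(8\Lambda)}$.
* With probability $\pi$, it is a *keyed value* $\pm(3T/4+s(J+S))$, with a fair sign, $J\sim w_{T/(8s)}$ and $S\sim\mathsf B_{\varphi_J}$.

Lattice values have modulus at most $1/8$, and keyed values have modulus in $[5T/8,T]$. The law is symmetric and lies in $\mathcal N_q$.

Call a keyed value $y$ *ambiguous* if $y+j\Lambda$ is within $2\varrho$ of a keyed atom for some integer $0<|j|\le2n^{2\nu}$. Since $\Lambda/s$ is a large integer, this requires one of $O(n^{2\nu})$ phases other than $\varphi_J$ to be within $2\varrho/s$ of $\varphi_J$ modulo 1. For an iid uniform key, this has probability $O(n^{-\nu})$.

Let $\mathcal F_n$ consist of the laws for which a keyed value is ambiguous with probability at most $n^{-\nu/2}$. A uniform key gives such a law with probability $1-o(1)$.

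*Proof of (a).* Fix a small $\kappa>0$. Outside a set of $\mu$-measure $6D\kappa$, a test input lies in dyadic cubes of sides $h$, $h_1$ and $h_2$ that all have average density at least $2D\kappa$. Fix such an input, and let $Q$ be its cube of side $h_1$. Each of the following steps succeeds with probability $1-o(1)$.

With a first Poisson sample, fit $\hat P$ on the block of side $h$, and put $g=\psi-\hat P$. By Lemma A.1, $|g|\le Ah^p$, and the oscillation of $g$ on $Q$ is at most $Ah^pn^{-2\nu}=o(\Lambda)$. The residuals $Y-\hat P(X)$ of later samples therefore show which component each noise value came from.

At the lattice points in $Q$, the residuals give $g$ modulo $\Lambda$. Choose the representative in $[0,\Lambda)$ at one of these points, and the representative nearest to it at the others. This yields the exact values of $g+j\Lambda$ at all of them, for one unknown integer $|j|\le n^{2\nu}$.

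With these values from a second sample, fit polynomials in the active cubes of side $h_2$. Lemma A.1, without noise, shows that each fit is within $Ah_2^p$ of $g+j\Lambda$. It also shows that the error of the fit varies by at most $\varrho$ on each cube of side $h_3$. The cube of the test input is active. By Markov's inequality, the active cubes in $Q$ have $\mu$-measure at least $D\kappa h_1^d/2$.

Divide the active cubes into cells of side $h_3$, and take a third sample. A cell with expected count $\lambda=o(1)$ contains both a lattice point and a keyed point with probability at least $\pi\lambda^2/A$, independently of the other cells. By the Cauchy–Schwarz inequality, these probabilities sum to at least $n^2\pi h_1^dh_3^d/A\to\infty$. So some cell contains such a pair. Select one using only positions and component labels.

The exact value at the lattice point, together with the increment of the fit, gives $g+j\Lambda$ at the keyed point to within $\varrho$. Hence $\epsilon-j\Lambda$ is known there to within $\varrho$. Unless this $\epsilon$ is ambiguous, the key determines $j$. We thus obtain $\psi$ at the test input to within $Ah_2^p$. Taking $\kappa<\beta/(12D)$ proves (a).

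*Proof of (b).* Divide $[0,1]^d$ into cubes of side $H\asymp\Lambda^{1/p}$. Let $\mu$ be uniform on slightly smaller concentric cubes of total volume $1/D$. Let $\chi_b$ be a rescaled smooth bump that equals 1 on the $b$-th small cube and is supported inside the large one. Put
$$\psi=\Lambda\sum_b\omega_b\chi_b+\xi,$$
with iid fair bits $\omega_b$. The constant in $H$ is chosen so that the first term has norm at most $C/2$. Draw the key uniformly, and give the estimator a Poisson sample of size $2n$.

If $\pi=1/2$, take $\xi$ from Lemma A.2, with intensity $2Dn$ and an exposure probability $v\approx1/k$ chosen so that $\sigma\ge n^\nu s$. Otherwise, take $\xi=0$ and $v=1$, and call every input exposed. In both cases $\pi v\approx1/k$. With probability $1-o(1)$, we have $F\in\mathcal F_n$, $(\mu,\psi)\in\mathcal P$ and $|\xi|\le\Lambda/10$.

Fix $b$ and all bits other than $\omega_b$. We make two changes to the law of the data, each of TV size $o(1)$.

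First, at every unexposed keyed point, draw $S$ from $\mathsf b$ instead of $\mathsf B_{\varphi_J}$. Such a response has its own $N(0,\sigma^2)$ summand. Taylor expansion of the normal density and the matching moments bound the total cost by $An(s/\sigma)^\ell=o(1)$.

Second, make the same replacement at the exposed keyed points of cube $b$. The expected number of exposed keyed points is at most $n^{O(\nu)}$ in this cube, and at most $Nn^{O(\nu)}$ overall. Two such points share an index $J$ with probability at most $As/T$. By Markov's inequality and (5.1), the probability that one in cube $b$ shares its index with any other is at most
$$o(1)+N^{1-\Gamma}n^{O(\nu)}=o(1).$$
When no index is shared, the phases used in cube $b$ are uniform and independent of everything else. The replacement then leaves the conditional law unchanged.

After both changes, the noise values in cube $b$ are iid and independent of the key. A shift by $\Lambda$ moves the index $J$ by $1$ or by $\pm\Lambda/s$, according to the component. It therefore changes the noise law by at most $A\Lambda^2$ in squared Hellinger distance. Since $nH^d\Lambda^2\to0$, the laws of the data under $\omega_b=0$ and $\omega_b=1$ are within $o(1)$ in TV.

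With probability $1-o(1)$, the inputs $X_0$ and $X_0'$ lie in different cubes. If $e(\hat f)\le\Lambda/4$, then $\hat f(X_0)-\hat f(X_0')$ and the other bits determine the bit of the cube containing $X_0$. This can happen with probability at most $1/2+o(1)$. ∎

For $q=2$, the condition $\Gamma<1$ reads $p<(\sqrt3-1)d/2$ in every dimension. For bounded noise, it reads $p(2p+d+2p_1)<d^2$, which for $d\le2$ is $p<(\sqrt17-1)d/8$.

### 5.2 Uniform inputs

The next result uses no gaps, atoms or heavy tails. The information available to the oracle now lies in the joint behavior of close pairs of responses.

**Theorem 5.2.** *Let $\mu$ be uniform, $p\le1$ and $\tau=p/d\in(1/\sqrt5,1)$. Put $\gamma=2\tau^2/(1+2\tau-\tau^2)$, which exceeds $p/(2p+d)$. For every $\nu>0$, there are families $\mathcal F_n\subset\mathcal N_\infty$ such that:*

*(a) an estimator that knows $F\in\mathcal F_n$ has error at most $n^{-\gamma+\nu}$ with probability $1-o(1)$, uniformly over $\|\psi\|_p\le C$;*

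*(b) for large $n$, every estimator that is not told $F$ has error above $n^{-p/(2p+d)-\nu}$ with probability at least $1/3$, for some $F\in\mathcal F_n$ and $\|\psi\|_p\le C$.*

For Lipschitz functions on the unit square, the two exponents are $2/7$ and $1/4$.

*Proof.* It suffices to take $\nu$ small and to prove (a) with $O(\nu)$ in place of $\nu$. In this proof, $\pi$ has its usual meaning. Put $K=\lceil n^{\gamma/\tau+\nu}\rceil$, and define $\delta_*$ by
$$n^2K^{-1-1/\tau}\delta_*^{1/\tau-1}=1.\tag{5.2}$$
Then $\delta_*\asymp n^{-\gamma+\nu(1+\tau)/(1-\tau)}$. Put $\delta=n^\nu\delta_*$ and $\Lambda=n^{-\nu}\delta_*$. For large $n$, we have $\Lambda\ge n^{-\gamma}$, and hence $\Lambda^{-1/\tau}\le K$. Both $1/(K\Lambda)$ and $nK^{-1/\tau}$ decay polynomially, because $\tau<1$ and $\gamma>\tau^2$.

Let $a=1/(\sqrt K\log n)$, and let $f_0(y)=\cos^2(\pi y/2)$ on $[-1,1]$. For a key of signs $\zeta_j$, $K\le j<2K$, the noise density is
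$$f_0(y)\,(1+w(y)),\qquad w(y)=2a\sum_j\zeta_j\cos(2\pi jy).$$
Let $\mathcal F_n$ correspond to the keys with $\sup|w|\le1$. By Hoeffding's inequality on a fine grid, a uniform key qualifies with probability $1-o(1)$. The integer translates of $f_0$ sum to 1, so the noise modulo 1 has density $1+w$.

*Proof of (a).* Around the test input $x_0$, take a cube of volume $\asymp\delta^{1/\tau}$ on which $\psi$ varies by at most $\delta$. Divide it into cells of volume $\asymp K^{-1/\tau}$ on which $\psi$ varies by at most $1/(12K)$. Take one pair from each cell that contains at least two points of a Poisson sample. By (5.2), with probability $1-o(1)$ the number of pairs is of order
$$n^2(\delta/K)^{1/\tau}=K\delta\,n^{\nu(1/\tau-1)}.\tag{5.3}$$

Put $Z(y)=\sum_j\zeta_je^{2\pi ijy}$ and $\Phi(y)=\sum_je^{2\pi ijy}$. For a pair $(x,Y),(x',Y')$ and a trial level $t$, let
$$U_t=\operatorname{Re}\int_{t-3\delta}^{t+3\delta}Z(Y-v)\overline{Z(Y'-v)}\,dv.$$
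Given the inputs, its mean is
$$a^2\operatorname{Re}\int_{t-3\delta}^{t+3\delta}\Phi(\psi(x)-v)\overline{\Phi(\psi(x')-v)}\,dv.$$
Over a full period, this integral equals $\Phi(\psi(x)-\psi(x'))$, whose real part is at least $K/2$. The integral of $|\Phi|^2$ over the points of a period at distance more than $\delta$ from $\mathbb Z$ is $O(1/\delta)=o(K)$.

Hence the mean is at least $a^2K/3$ when $t$ is within $\delta$ of $\psi(x_0)$ modulo 1. It is $o(a^2K)$ when that distance is at least $5\delta$. By Parseval's identity, $\mathbb EU_t^2\le24K\delta$.

Since $a^2K=\log^{-2}n$, (5.3) provides enough pairs for a median of group means to distinguish these two cases simultaneously for all $t$ in a $\delta$-grid. This gives $\psi(x_0)$ modulo 1 to within $5\delta$. A local average gives the integer part.

*Proof of (b).* Put $\Delta=4n^{-p/(2p+d)-\nu}$. Let $\psi_\omega$ be a sum of bumps of heights $\Delta\omega_b$ on $N'\asymp\Delta^{-1/\tau}$ cubes, with iid fair bits $\omega_b$. Choose the bumps flat on 90% of each cube, with $\|\psi_\omega\|_p\le C/2$.

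Let $s_i=2^i(\log n)/K$ for $0\le i\le I$, where $s_I\in(\Lambda/2,\Lambda]$. Put $\rho_i=(s_i\log^2n)^{1/p}$ and
$$\xi_i(x)=s_i\sum_zG_{iz}\,\chi_0(x/\rho_i-z),\qquad\psi=\psi_\omega+\sum_i\xi_i.$$
Here the $G_{iz}$ are independent standard normal, $\chi_0$ is smooth and compactly supported with $\sum_{z\in\mathbb Z^d}\chi_0(\cdot-z)^2=1$, and only terms whose support meets the unit cube are kept. With probability $1-o(1)$, the uniform key qualifies, $\|\sum\xi_i\|_p\le C/2$ and $|\sum\xi_i|\le\Delta/10$. Condition the prior on this event.

Fix $\omega$, and first reduce the responses modulo 1. The likelihood ratio with respect to uniform data has second moment at most
$$4\,\mathbb E\exp\Big(n\int r\Big(\sum_iW_i(x)\Big)dx\Big),\qquad r(u)=2a^2\sum_j\zeta_j\zeta_j'\cos(2\pi ju).\tag{5.4}$$
Here primes denote independent copies, $W_i=\xi_i-\xi_i'$, and the expectation is unconditioned. Note that $|r|\le1$ and $\int_0^1r^2\le1/K$.

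We integrate out $W_0,\dots,W_I$ in turn, using Lemma A.3 with volumes $V_i\asymp\rho_i^d$. Let $\mathsf g_i$ be the $N(0,2s_i^2)$ density. At the first step, $nV_0\le1$ and $n\sup|r*\mathsf g_0|=o(1)$. Up to $o(1)$, the integrand $nr$ is therefore replaced by $\Psi_0=n^2V_0\,r^2*\mathsf g_0\ge0$.

Put $\Psi_i=\Psi_{i-1}*\mathsf g_i$. By (5.2), for some $c_0>0$,
$$V_i\sup\Psi_{i-1}\le\frac{An^2V_0V_i}{Ks_i}\le n^2K^{-1-1/\tau}\Lambda^{1/\tau-1}\log^An\le n^{-c_0}.$$
Each later step thus replaces $\Psi_{i-1}$ by $\Psi_i$, up to a factor $1+O(n^{-c_0})$. There are $O(\log n)$ steps, so (5.4) is at most $5\,\mathbb E\exp(2\Psi_I(0))$.

Now $2\Psi_I(0)$ is a positive semidefinite quadratic form in the independent signs $\zeta_j\zeta_j'$. Its matrix $S$ satisfies
$$\operatorname{tr}S\le An^2V_0/K=o(\Lambda^{1-1/\tau}),\qquad\|S\|\le An^2V_0/(K^2\Lambda)=o(\Lambda^{-1/\tau}/K)=o(1).$$
Gaussian linearization bounds its exponential moment by $\det(\mathrm{Id}-2S)^{-1/2}\le e^{2\operatorname{tr}S}$. The Kullback–Leibler divergence of the reduced data from uniform data is therefore $O(\Lambda^{1-1/\tau})$. This is $o(N')$, because $\gamma(1/\tau-1)<1/(1+2\tau)$, an inequality equivalent to $3\tau^2-4\tau^3<1$.

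Given $\psi$, the key, the input $x$ and the fractional part $y$ of a response, its integer part equals $j\in\{-2,-1,0,1\}$ with probability $f_0(y+j-\psi(x))$. Since $\sqrt{f_0}$ is Lipschitz and $|\psi|\le2\Delta$, this law has $\chi^2$-divergence $O(\Delta^2)$ from the law $(1-\Delta^2)f_0(y+j)+\Delta^2/4$. By the chain rule and convexity, the mutual information between $\omega$ and the full data is at most $o(N')+An\Delta^2=o(N')$.

The bits are independent, so the information about a pair $(\omega_b,\omega_{b'})$, averaged over pairs, is $o(1)$. By Pinsker's inequality, $\omega_b-\omega_{b'}$ can be guessed with average probability at most $1/2+o(1)$. The two test inputs lie on the flat parts of different cubes with probability $0.81-o(1)$. In that case, an error of at most $\Delta/4$ would reveal this difference. The error thus exceeds $\Delta/4$ with probability at least $0.4-o(1)$. ∎

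## 6 Application to anomaly detection

As in [10], a test point is declared anomalous when its response falls outside the prediction interval at its input. We calibrate the interval by the split conformal method [12].

**Algorithm 2** Conditional anomaly detection

1. Compute $\hat\psi$ by Algorithm 1.
2. On $n$ further observations, sort the residuals $Y-\hat\psi(X)$ as $o_{(1)}\le\dots\le o_{(n)}$. Put $l=\lfloor\alpha(n+1)/2\rfloor$, assumed positive.
3. Flag $(x_0,y_0)$ if $y_0\notin\hat\psi(x_0)+[o_{(l)},o_{(n+1-l)}]$.

**Corollary 6.1.** *The marginal false alarm probability of Algorithm 2 is at most $\alpha$. Under the conditions of Theorem 4.1, put $w=36R_{\lfloor cn\rfloor}(F,c)$. With probability at least $1-\beta$, there are numbers $t_1,t_2$ and a set of inputs of $\mu$-measure at least $1-\beta$ on which the two limits are within $w$ of $\psi+t_1$ and $\psi+t_2$. On this set, the conditional false alarm probabilities at any two inputs differ by at most*
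$$F([t_1-w,t_1+w])+F([t_2-w,t_2+w]).$$

*Proof.* The first claim follows from exchangeability of the residuals. For the others, take $t_1=t+o_{(l)}$ and $t_2=t+o_{(n+1-l)}$, with $t$ from Theorem 4.1. At two inputs in the set, the same noise value can receive different decisions only if it lies within $w$ of $t_1$ or $t_2$. ∎

Conversely, a limit that is within $\delta$ of a fixed conditional quantile at both test inputs has error $e\le2\delta$. The lower bounds of Section 5 therefore apply to the endpoints of every prediction interval that is not told $F$, including bootstrap intervals. The oracles in that section estimate $\psi$ itself, so their upper bounds also hold for endpoints.

## 7 Conclusions

In this paper, the value of knowing the noise distribution is determined for Hölder regression with an unknown bounded input density and noise in a moment class. When $\Gamma<1$, this knowledge is worth at most constants, at every noise distribution in the class. When $\Gamma>1$, it can raise the exponent from Stone's $p/(2p+d)$ to the noiseless $p/d$.

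The boundary $\Gamma=1$ is not settled here, nor is the exact threshold for uniform inputs. Theorem 4.1 controls the error at most inputs, up to an additive constant, and does not give a bound in the supremum norm. Algorithm 1 shows what is statistically possible and is not computationally practical.

## A General results

Consider a cube of side $a\le1$, rescaled to $[0,1]^d$, with Poisson inputs $u_i$ of intensity $km$, where $0\le m\le1$. Let $\mathbf v(u)$ be the vector of monomials of degree at most $\ell_0$. Call the cube *active* if it contains at most $2k$ inputs and $k^{-1}\sum_i\mathbf v(u_i)\mathbf v(u_i)^\top\succeq\lambda\,\mathrm{Id}$.

**Lemma A.1.** *For every $\kappa>0$, there are $\lambda,B>0$ with the following property. Suppose that the responses equal $\psi$, plus a polynomial of degree at most $\ell_0$, plus independent mean-zero noise of variance at most $\sigma^2$, where $\|\psi\|_p\le C$. With probability at least $1-A/k-A\sigma^2/(ka^{2p})$:*

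*(i) if $\int m\ge\kappa$, the cube is active;*

*(ii) if the cube is active, the rescaled error of the least squares polynomial extends to a function on $\mathbb R^d$ with $\|\cdot\|_p\le Ba^p$.*

*Without noise, (ii) always holds.*

*Proof.* A nonzero polynomial vanishes only on a null set. By compactness, there is $\lambda>0$ such that $\int m\,\mathbf v\mathbf v^\top\succeq2\lambda\,\mathrm{Id}$ whenever $\int m\ge\kappa$. Chebyshev's inequality gives (i), and also $|k^{-1}\sum_i\mathbf v(u_i)\epsilon_i|\le a^p$, with the stated probability.

The rescaled Taylor remainder of $\psi$ has Hölder norm at most $Aa^p$ on $[-1,2]^d$. In an active cube, the fitted coefficients are therefore within $Aa^p/\lambda$ of the Taylor coefficients. Multiplying the error by $\chi$ gives (ii). ∎

**Lemma A.2.** *Fix $\nu>0$. For large $k$ and any $v\in[k^{-2},1]$, there are a centered Gaussian field $\xi$ and a rule that marks some points of each finite subset of $[0,1]^d$ as exposed, such that:*

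*(i) with probability at least $1-1/k$, $\|\xi\|_p\le\log^{-2}k$ and $\sup|\xi|\le k^{-p/d}\log^{-2}k$;*

*(ii) a point added to a Poisson process of intensity at most $k$ is exposed with probability at most $v$;*

*(iii) on each finite set, $\xi$ is distributed as a Gaussian vector plus independent $N(0,\sigma^2)$ variables at the unexposed points, where $\sigma=k^{-p/d-\nu}v^{p_1/d}$.*

By (ii) and the Mecke formula [6], the expected number of exposed points in a region is at most $v$ times its expected number of points.

*Proof.* For a scale $\rho$ and a fixed degree $\ell$, let
$$\xi(x)=\frac{\rho^p}{\log^3k}\sum_z\sum_{|\alpha|\le\ell}G_{z\alpha}\,\chi(x/\rho-z)\,(x/\rho-z)^\alpha.$$
The $G_{z\alpha}$ are independent standard normal, and $z$ indexes the cells of side $\rho$ that meet the unit cube. The *neighbors* of $x$ are the other points $x_j$ within distance $r=3\sqrt d\,\rho$. Mark $x$ as exposed if it has more than $\ell$ neighbors, or if $\prod_j(|x-x_j|/r)<t$.

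If $p\le1$, take $\ell=0$, $t=1$, and $\rho$ a small constant times $(v/k)^{1/d}$. Then (ii) is immediate.

If $p>1$, take $0<\nu'<\nu/(p+1)$, $\rho=k^{-1/d-\nu'}$ and $t=k^{-\nu'}v^{1/d}$. For a large fixed $\ell$, there are more than $\ell$ neighbors with probability at most $(Ak^{-d\nu'})^{\ell+1}\le v/2$. For $0<d'<d$, the Poisson product formula gives
$$\mathbb E\prod_j(r/|x-x_j|)^{d'}\le\exp\Big(k\int_{|y|\le r}(r/|y|)^{d'}dy\Big)\le2.$$
The product is thus below $t$ with probability at most $2t^{d'}$. This is at most $v/2$ when $d'$ is close to $d$, which proves (ii).

In both cases, (i) follows from $\max|G_{z\alpha}|\le A\sqrt{\log k}$ and the bounded overlap of the supports.

For (iii), let $x$ be an unexposed point in cell $z$. The polynomial
$$y\mapsto\prod_j\frac{\langle y-x_j,\,x-x_j\rangle}{|x-x_j|^2}$$
has degree at most $\ell$, and its coefficients in the variable $y/\rho-z$ are at most $A/t$. After multiplication by $\chi(y/\rho-z)$, it equals 1 at $x$ and 0 at every other point of the set. Each cell contains at most $\ell+1$ unexposed points.

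Write the vector of values of $\xi$ as $UG$, and let $E$ be the diagonal projection onto the unexposed points. The polynomials above give a matrix $W$ with $UW=E$ and $\|W\|\le A\log^3k/(t\rho^p)\le1/\sigma$. Hence
$$UU^\top\succeq\sigma^2UWW^\top U^\top=\sigma^2E,$$
which is (iii). ∎

**Lemma A.3.** *Let $W$ be a measurable random field whose values on each translate of $\rho\mathbb Z^d$ are independent, and put $V=\rho^d$. If $V|f|\le1$, then*
$$\log\mathbb E\exp\int_{[0,1]^d}f(x,W(x))\,dx\le\int_{[0,1]^d}\mathbb E\big[f(x,W(x))+Vf(x,W(x))^2\big]dx.$$

*Proof.* The integral on the left is the average, over translates of the lattice, of $V$ times the sum of $f(x,W(x))$ over the lattice points in the cube. The map $S\mapsto\log\mathbb Ee^S$ is convex. Apply it to this average, and then use independence and the inequality $e^y\le1+y+y^2$ for $|y|\le1$. ∎
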